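# Lipschitz Robustness of Timed Transducers without Synchronization or Delay Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A timed transducer is $K$-robust if the distance between two outputs never exceeds $K$ times the distance between their inputs. Henzinger, Otop and Samanta decided this property for timed-synchronized transducers and distances computed by weighted timed automata, the one for outputs being functional. Their method handles accumulated delay and Skorokhod distances only under bounds on delays and event rates, and it is incomplete for Skorokhod outputs.

We drop the synchronization and the bounds, and settle decidability for all nine input/output combinations of the timed Manhattan, accumulated delay and Skorokhod distances. As in their automata, words are finite and padded with an end symbol, and the Skorokhod distance charges a retiming by its accumulated delay.

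With Manhattan or accumulated delay outputs, $K$-robustness is decidable for every timed-functional transducer. It is PSPACE-complete for Manhattan inputs, EXPSPACE-complete for accumulated delay inputs, and in EXPSPACE for Skorokhod inputs. All six cases are PSPACE-complete for transducers defined on every input. With Skorokhod outputs, $K$-robustness is undecidable, already for one-clock timed Mealy machines.

## 1 Introduction

The inputs of a real-time system rarely arrive with exactly the expected values and timing. Henzinger, Otop and Samanta [12] proposed to verify that such errors are amplified by at most a factor $K$. Their procedure needs the error to be measured by a weighted timed automaton. Such an automaton cannot queue arbitrarily many late events, so delays and event rates must be bounded in advance. Two examples show what this approach leaves open.

**Example 1.** A source changes its value $n$ times, at the times $p,2p,\dots,np$, where $p\in\{1,2\}$. A system answers every change except the first with a pulse of width $1/2$. Take two inputs with the same values and different periods. Their delays add up to $D=n(n+1)/2$, and the delays of the output edges add up to $2(D-1)$. Hence the least Lipschitz constant is 2. Any bound on the delay leaves only finitely many $n$ to compare, and so certifies a constant that is too small.

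**Example 2.** A system that copies its input is 1-robust if both sides carry the same Skorokhod distance. This distance is an infimum over retimings. The procedure of [12] in effect compares the cheapest retiming of the inputs with the most expensive retiming of the outputs, so it fails to certify even this system.

We study $K$-robustness with no synchronization between inputs and outputs, no bound on delays, and no minimal distance between events. We consider the timed Manhattan distance $d_{TM}$, the accumulated delay distance $d_{AD}$ and the Skorokhod distance $d_S$. We take them in the form used by the automata of [12]: finite words are padded with an end symbol, and $d_S$ charges a retiming by its accumulated delay.

For timed-functional transducers we prove the following.

1. The PSPACE procedure of [12] needs no synchronization. It also extends to the unrestricted $d_{AD}$ on outputs, for any input distance computed by a weighted timed automaton.
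2. With $d_{AD}$ on inputs and $d_{TM}$ or $d_{AD}$ on outputs, $K$-robustness is EXPSPACE-complete. With $d_S$ on inputs instead, it is in EXPSPACE.
3. The problems in item 2 are PSPACE-complete for transducers defined on all inputs.
4. With $d_S$ on outputs, $K$-robustness is undecidable for each of the three input distances. This holds within the synchronized class of [12].

The upper bounds in item 2 come from bounding counterexamples. In the hardest case, with $d_{AD}$ on both sides, the drift between two runs is an unbounded counter that contributes to both distances. We reduce this case to a short-path property of one-counter graphs with counter-dependent weights.

Sections 2–4 fix the formalism and the problem, and Section 5 defines the distances. Section 6 presents the decision procedures, whose proofs are in the appendix. Section 7 proves undecidability.

**Related work.** The closest work is [12], and we know of no later result that lifts its restrictions. For discrete transducers, $K$-robustness is undecidable [11]. That result counts mismatches between output letters at equal positions, which none of our three distances does. Distances between timed systems [9, 7] and between discrete transducers [1] compare two systems, rather than the reactions of one system to two inputs. Counter-dependent costs are studied for long-run averages in [6].

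We use several known techniques. Timestamps are rounded as in [10]. Related arguments are used for weighted timed automata in [5], and [12] averages over fractional parts in its analysis of circuits. We also use the square of a transducer [4], hill cutting in one-counter systems [16, 8], and reweighting by potentials [13]. As in the undecidability proof for min-plus automata in [2], a faulty computation is exposed by a cheap run. Our difficulty is that the only runs available are monotone retimings.

## 2 Preliminaries

### 2.1 Timed automata

**Timed words.** A timed word is a finite sequence of events $(a_1,t_1)\dots(a_m,t_m)$ with $0\le t_1\le\dots\le t_m$. The word $u\oplus v$ merges the events of $u$ and $v$ and tags each with its origin. Among simultaneous events, those of $u$ come first.

**Automata.** A timed automaton [3] has finitely many locations and clocks. Its switches read a letter, compare clocks with rational constants, and reset clocks. Its untimed language is accepted by the region automaton, which has exponential size and can be explored in polynomial space [3].

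### 2.2 Weighted timed automata

A weighted timed automaton (WTA) gives rational weights to locations and switches. A run pays the weight of each switch it takes, and the weight of a location for each time unit spent there. The value of a word is the least value of an accepting run, or $\infty$ if there is none. A WTA is *functional* if all accepting runs on a word have the same value.

### 2.3 Finite graphs

A path is *accepting* if it leads from an initial to a final vertex. A vertex is *useful* if it lies on an accepting path. The following facts are standard.

**Lemma 1.** *Consider a directed graph with at most $n$ vertices.*

*(a) Let edges have effects in $\{-1,0,1\}$. If some path from $p$ to $q$ has total effect $c$, then so does one of length $O(n(n^2+|c|))$.*

*(b) Let edges or vertices have integer weights in $[-n,n]$. The existence of an accepting path of negative weight is decidable in NLOGSPACE.*

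*(c) Let each edge write at most one letter, on one of two tracks. Whether the tracks are equal on all accepting paths is decidable in NLOGSPACE. If they are, then all paths from an initial vertex to a useful vertex $q$ have the same difference of track lengths. This difference, the* lag *of $q$, is less than $n$ in absolute value.*

We apply (b) and (c) to implicitly given graphs of exponential or doubly exponential size. This yields polynomial or exponential space, respectively.

## 3 Timed Transducers

We fix disjoint alphabets $\Sigma$ and $\Gamma$ for inputs and outputs. Each contains an idle letter, written $\#$ in both. A timed word is *terminated* if it is empty or ends with $\#$.

A *timed transducer* $\mathcal T$ is a timed automaton over $\Sigma\cup\Gamma$. It relates the $\Sigma$-projection of each accepted word to its $\Gamma$-projection, and we require both to be terminated. It is *timed-functional* if this relation is a partial function $u\mapsto\mathcal T(u)$. It is *input-enabled* if moreover every terminated word over $\Sigma$ is in its domain.

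In a *timed Mealy machine*, input and output letters alternate. Timed-functional Mealy machines are *timed-synchronized* in the sense of [12]: in every interval, the numbers of input and output events differ by a bounded amount.

## 4 Problem Statement

A *similarity function* maps pairs of timed words to $[0,\infty]$. We do not require symmetry. It is *timed-automatic* if some WTA assigns the value $d(u,v)$ to $u\oplus v$ for all $u,v$.

**Definition ($K$-robustness [12]).** Let $K>0$ be rational. A timed-functional transducer $\mathcal T$ is *$K$-robust* w.r.t. $d_\Sigma,d_\Gamma$ if
$$d_\Gamma(\mathcal T(u),\mathcal T(v))\le K\,d_\Sigma(u,v)$$
for all $u,v$ in its domain with $d_\Sigma(u,v)<\infty$.

An instance consists of $\mathcal T$, $K$, and the WTA or penalty tables that define $d_\Sigma$ and $d_\Gamma$. Numbers are written in binary.

## 5 Similarity Functions between Timed Words

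**Signals.** A *signal* is a timed word $u=(a_1,t_1)\dots(a_m,t_m)$ such that, with $a_0=\#$, we have $a_j\ne a_{j-1}$ for all $j$, and $a_m=\#$. Its *shape* is $a_1\dots a_m$. Its *index* at time $t$ is $i_u(t)=|\{j:t_j\le t\}|$, and its value is $u(t)=a_{i_u(t)}$. A signal is *proper* if its timestamps are distinct, and *integral* if they are integers.

A terminated word defines a function of time: its value is the letter of the last event so far, and $\#$ before the first event. The changes of this function form a proper signal. The distances between words below are the distances between these signals.

**Definition (distances).** Let $\mathrm{diff}$, the *penalty*, be a rational-valued metric on the alphabet. For signals $u,v$ with timestamps $t_j,t'_j$, put
$$d_{TM}(u,v)=\int_0^\infty \mathrm{diff}(u(t),v(t))\,dt .$$
If $u$ and $v$ have the same shape, put
$$d_{AD}(u,v)=\sum_j|t_j-t'_j|=\int_0^\infty|i_u(t)-i_v(t)|\,dt ,$$
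and otherwise put $d_{AD}(u,v)=\infty$. Finally,
$$d_S(u,v)=\inf_w\ \big(d_{TM}(u,w)+d_{AD}(w,v)\big),$$
where $w$ ranges over the *retimings* of $v$, that is, the signals with the shape of $v$.

**Remark.** In [12] the distances are introduced for words over a common interval. The automata that compute them pad the shorter word and count the delay of $\#$. We follow the automata, and our upper bounds are for this convention.

Likewise, [12] introduces the cost of a retiming as an $L_1$ norm and then identifies it with the accumulated delay. Our $d_S$ is the formula computed by their Skorokhod automaton, without its restrictions. We do not treat the variant in which the norm is an integral over time.

The functions $d_{TM}$ and $d_{AD}$ satisfy the triangle inequality, and $d_{TM}$ is computed by a functional WTA [12]. Let $d'_{TM}$ be the timed Manhattan distance for the penalty $\min(1,\mathrm{diff})$.

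**Proposition 2.**

*(a) $d_{TM}\le(\max\mathrm{diff})\cdot d_{AD}$. For fixed shapes, $d_{TM}$ and $d_{AD}$ are continuous in the timestamps.*

*(b) $d'_{TM}\le d_S\le\min(d_{TM},d_{AD})$.*

*(c) $d_S(u,v)\le d_{TM}(u,u')+d_S(u',v)$.*

By (a), allowing only proper retimings would not change $d_S$.

## 6 Robustness Analysis of Timed Transducers

**Theorem 3.** *For timed-functional transducers, $K$-robustness w.r.t. $d_\Sigma,d_\Gamma$ is:*

*(i) PSPACE-complete if $d_\Sigma$ is timed-automatic, and $d_\Gamma$ is either $d_{AD}$ or an everywhere finite function computed by a functional WTA;*

*(ii) EXPSPACE-complete if $d_\Sigma=d_{AD}$, both for $d_\Gamma=d_{TM}$ and for $d_\Gamma=d_{AD}$;*

*(iii) PSPACE-hard and in EXPSPACE if $d_\Sigma=d_S$ and $d_\Gamma\in\{d_{TM},d_{AD}\}$;*

*(iv) PSPACE-complete in all cases of (ii) and (iii) if the transducer is input-enabled.*

For a functional WTA, part (i) uses the product construction of [12], and we only observe that synchronization is unnecessary. All other cases involve an unrestricted $d_{AD}$ or $d_S$.

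**Rounding.** We rescale time so that all clock constants are integers. This multiplies all distances by the same factor, provided that switch weights of WTA are rescaled too.

For $\theta\in(0,1)$, call the times $\theta,1+\theta,2+\theta,\dots$ *ticks*. Let $[t]_\theta$ be the number of ticks strictly before $t$. Rounding every timestamp of a signal $u$ in this way gives an integral signal $[u]_\theta$ of the same shape.

**Lemma 4.**

*(a) For $d\in\{d_{TM},d_{AD}\}$, we have $d(u,v)=\int_0^1d([u]_\theta,[v]_\theta)\,d\theta$. The same averaging identity holds for the value of a WTA run, viewed as an affine function of its timestamps.*

*(b) Let $0<\varepsilon\le1$. Replacing every timestamp $t$ of a run by $(1-\varepsilon)[t]_\theta+\varepsilon t$ gives a run with the same switches and the same equalities between timestamps.*

Take a word accepted by $\mathcal T$, and a $\theta$ for which no event falls on a tick. List chronologically the changes of the input signal, the changes of the output signal, and the ticks, written $\tau$. Put an input change before a simultaneous output change, and stop at any time after the last event. We call the resulting untimed word a *profile*.

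A profile $\pi$ determines the rounded signals $\mathrm{in}(\pi)$ and $\mathrm{out}(\pi)$: the timestamp of a letter is the number of $\tau$'s before it. Profiles are closed under appending $\tau$.

Let $d_\Sigma\in\{d_{AD},d_S\}$ and $d_\Gamma\in\{d_{TM},d_{AD}\}$. A *discrete violation* consists of profiles $\pi,\pi'$ and an integral retiming $w$ of $\mathrm{in}(\pi')$ such that
$$K\big(d_{TM}(\mathrm{in}(\pi),w)+d_{AD}(w,\mathrm{in}(\pi'))\big)-d_\Gamma(\mathrm{out}(\pi),\mathrm{out}(\pi'))<0.\tag{1}$$
If $d_\Sigma=d_{AD}$, we also require $w=\mathrm{in}(\pi)$, so that the $d_{TM}$ term vanishes.

**Lemma 5.** *The profiles are accepted by a finite automaton $\mathcal N$ of exponential size that can be explored in polynomial space. The transducer is $K$-robust iff there is no discrete violation.*

**Comparing two runs tick by tick.** If two profiles are read tick by tick, the unmatched input letters form an unbounded queue. A long queue is expensive, however. When each tick adds a bounded amount to the output distance, this lets us bound the queue.

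**Lemma 6.** *Suppose that $d_\Gamma=d_{TM}$, or that $d_\Gamma=d_{AD}$ and all outputs of $\mathcal T$ have the same shape. If there is a discrete violation, then there is one in which $|i_w(t)-i_{\mathrm{in}(\pi')}(t)|$ is at most exponential for all $t$. Its existence is decidable in exponential space.*

**Comparing two runs letter by letter.** With $d_{AD}$ on both sides, a long queue can increase the output distance as well. We then align the input letters and count the difference of ticks.

A *counter graph* has an initial vertex and a final vertex without outgoing edges, and all its vertices are useful. Each edge $e$ adds $\delta_e\in\{-1,0,1\}$ to an integer counter. Taking $e$ at counter value $c$ costs $\mathrm{wt}_e(c)\in\mathbb Z$. A *run* is an accepting path started with $c=0$. The graph is *$N$-monotone* if it has at most $N$ vertices and
$$\mathrm{wt}_e(c)=\begin{cases}a_e^+|c|+b_e(c)&\text{for }c\ge0,\\ a_e^-|c|+b_e(c)&\text{for }c<0,\end{cases}$$
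where $a_e^\pm\in\{0,\dots,N\}$, $|b_e(c)|\le N$, and $b_e$ is constant on $c>N$ and on $c<-N$.

**Lemma 7.** *If an $N$-monotone counter graph has a run of negative weight, then it has one of length $N^{O(1)}$.*

The graph obtained from $\mathcal T$ is not monotone, because outputs have negative slope. We show that either it has a cycle that refutes robustness, or reweighting makes it monotone.

**Lemma 8.** *For $d_\Sigma=d_\Gamma=d_{AD}$, the existence of a discrete violation is decidable in exponential space.*

**Input-enabled transducers.** When all inputs are allowed, a large perturbation splits into small ones. Let $d^1_{AD}(u,v)$ be $d_{AD}(u,v)$ if $|i_u(t)-i_v(t)|\le1$ for all $t$, and $\infty$ otherwise.

**Lemma 9.** *Let $\mathcal T$ be input-enabled and $d_\Gamma\in\{d_{TM},d_{AD}\}$. Then $K$-robustness is unchanged if the input distance $d_{AD}$ is replaced by $d^1_{AD}$, or if $d_S$ is replaced by $d'_{TM}$.*

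**Summary of decidability results.** The table combines Theorem 3 with Theorem 10 below. For input-enabled transducers, all entries in the first two columns are PSPACE-complete.

| input \ output | $d_{TM}$ | $d_{AD}$ | $d_S$ |
|---|---|---|---|
| $d_{TM}$ | PSPACE-complete | PSPACE-complete | undecidable |
| $d_{AD}$ | EXPSPACE-complete | EXPSPACE-complete | undecidable |
| $d_S$ | in EXPSPACE | in EXPSPACE | undecidable |

The exact complexity of the two decidable cases in the last row remains open. The EXPSPACE lower bound is consistent with the PSPACE bound of [12] for bounded delays. That bound is measured in the size of a WTA that stores the queue in its locations.

## 7 Robustness Analysis for Skorokhod Outputs

We show that no complete procedure exists for $d_\Gamma=d_S$. The reduction encodes a computation so that every counting error makes some retiming cheap.

**Theorem 10.** *There are fixed alphabets and a fixed penalty on $\Gamma$ for which $800$-robustness w.r.t. $d_\Sigma,d_S$ is undecidable for timed-functional one-clock timed Mealy machines. This holds for $d_\Sigma=d_{AD}$, and for $d_\Sigma=d_{TM}$ or $d_S$ with the $0/1$ penalty.*

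*Proof.* We reduce from the halting problem for a two-counter machine $M$ started with empty counters [14]. Counter values $c_1,c_2$ are encoded as $2^{c_1}3^{c_2}$.

**Candidates.** A *phase* is a nonempty word of pairs $(a,b)\in\{0,1,2,3\}^2$. It *consumes* the sum of the first components and *produces* the sum of the second. Let $m\in\{2,3\}$ be the prime of the counter concerned. We represent

- an increment by a phase in $(1,m)^+$;
- a decrement by a phase in $(m,1)^+$;
- a successful zero test by a phase in $(m,m)^*(s,s)$ with $0<s<m$.

A *candidate* starts with the one-letter phase $(0,1)$. It continues with phases for a path from the initial to the halting state in the control graph of $M$. It ends with a phase in $(1,0)^+$ and any number of phases in $(0,0)^+$. The number $\ell$ of phases must be odd, and the total length $N$ must be even. Each letter is annotated with its phase number modulo 44 and the parity of its position. The candidates $x_1\dots x_N$ form a regular language over a fixed alphabet $X$.

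Let phase $p$ consume $A_p$ and produce $B_p$, so $A_1=B_\ell=0$. For $1\le p<\ell$ define the *error*
$$\epsilon_p=(-1)^{p+1}(B_p-A_{p+1}).$$
Then $M$ halts iff some candidate has all errors equal to zero.

**The transducer.** Let $\Sigma$ be a copy of $X\cup\{\#\}$, and let $\Gamma=X\cup\mathbb Z_{44}\cup\{\#\}$. Each candidate gives two inputs.

- In the *late* mode, $x_n$ arrives at time $n$ and is output at time $n$.
- In the *early* mode, $x_n$ arrives at time $n-\frac14$, and its phase number modulo 44 is output at time $n$.

In both modes, input and output end with $\#$ at time $N+1$. This is a timed-functional Mealy machine with one clock, which is reset at every output.

**The penalty.** For a letter $x\in X$ with pair $(a,b)$ and for $k\in\mathbb Z$, define $g_x(k)$ as follows.

| | $k\le-2$ | $k=-1$ | $k=0$ | $k=1$ | $k\ge2$ |
|---|---|---|---|---|---|
| odd phase | $-4a$ | $0$ | $0$ | $0$ | $-4b$ |
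| even phase | $4b$ | $4b$ | $0$ | $4a$ | $4a$ |

Let $c_x$ be $a+b$ in odd phases and $-(a+b)$ in even phases, increased by 1 if $(a,b)=(0,1)$. Then $|c_x+g_x(k)|\le20$. Let $\beta_x$ be 179 at odd positions and 221 at even positions. If $x$ has phase number $p$ modulo 44, put
$$\mathrm{diff}(x,p+k)=\beta_x+c_x+g_x(k)-|k|\qquad\text{for }|k|\le2 ,$$
and $\mathrm{diff}(x,r)=\beta_x+20$ for the other residues $r$. Extend this symmetrically, and give all other pairs of distinct letters the penalty 241. All nonzero values lie in $[157,241]$, so $\mathrm{diff}$ is a metric.

**The cost of a retiming.** Fix a candidate, with late output $u$ and early output $v$. During phase $p$ we have $i_v(t)=p$. For a retiming $w$ of $v$, call $k(t)=i_w(t)-i_v(t)$ the *offset*. For $t\in[1,N+1)$, with $x=u(t)$ and $k=k(t)$, we claim that
$$\mathrm{diff}(x,w(t))+|k|\ \ge\ \beta_x+c_x+g_x(k).$$
Equality holds if $|k|\le2$ and $w(t)\ne\#$. Otherwise, either the penalty is at least $\beta_x+20$, or $|k|\ge42$ and the penalty is at least $\beta_x-22$. This proves the claim.

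The values $\beta_{x_n}$ sum to $200N$. Since $A_1=B_\ell=0$, the values $c_{x_n}$ sum to $1+\sum_p\epsilon_p$. Hence
$$d_{TM}(u,w)+d_{AD}(w,v)\ \ge\ 200N+1+\sum_p\epsilon_p+\int_1^{N+1}g_{u(t)}(k(t))\,dt.\tag{2}$$
Equality holds if $w$ keeps the first and last timestamps of $v$ and all offsets lie in $[-2,2]$.

**Correct candidates.** Suppose all errors are zero. We show that the integral in (2) is nonnegative for every $w$. Negative contributions arise only in an odd phase $p$, in two ways.

- Offsets at least 2 contribute at least $-4B_p$. If their contribution is nonzero, then $p<\ell$. As $i_w$ is nondecreasing, the offset is then positive throughout phase $p+1$. That phase contributes $4A_{p+1}=4B_p$.
- Offsets at most $-2$ contribute at least $-4A_p$. If their contribution is nonzero, then $p>1$, and the offset is negative throughout phase $p-1$. That phase contributes $4B_{p-1}=4A_p$.

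No even phase is used twice, because its offset cannot be both positive and negative. Thus $d_S(u,v)\ge200N+1$.

**Faulty candidates.** Suppose some error is nonzero. Define two retimings, each with index $i_v$ except as follows.

- The first has index $p+2$ during phases $p$ and $p+1$, for every odd $p$ with $\epsilon_p>0$.
- The second has index $p-1$ during phases $p$ and $p+1$, for every even $p$ with $\epsilon_p>0$.

Both index functions are nondecreasing. They stay in $\{1,\dots,\ell\}$ on $[1,N+1)$ because $\ell$ is odd. So (2) is an equality for both.

Each modification contributes $-4\epsilon_p$ to the integral. For one of the two retimings, the integral is therefore at most $-2\sum_p\max(\epsilon_p,0)$. Hence
$$d_S(u,v)\le200N+1-\sum_p|\epsilon_p|\le200N .$$

Also $d_S(v,u)\le200N$. To see this, retime $u$ by stretching each letter at an odd position over the next time unit. The penalty against $v$ is then at most 199, and the indices differ by at most 1.

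**Conclusion.** Use the $0/1$ penalty on $\Sigma$. By Proposition 2(b), $d_{TM}=d_S\le d_{AD}$ on inputs. All three distances equal $N/4$ on the two inputs of one candidate. If $M$ halts, a correct candidate therefore violates 800-robustness.

Suppose $M$ does not halt. Take inputs from candidates $x,x'$. After padding with $\#$, let them differ in $\mu$ positions. In either mode, an input shows its $n$-th letter during $[n,n+\frac34)$.

If the modes agree, the input distance is at least $3\mu/4$ and the output distance is at most $241\mu$. So the robustness inequality holds.

Now let $x$ be late and $x'$ early. By the parity annotation, the inputs also differ during $[n-\frac14,n)$ for $1\le n\le|x'|$. Since $|x|\le|x'|+\mu$,
$$800\,d_\Sigma\ \ge\ 200|x'|+600\mu\ \ge\ 200\max(|x|,|x'|)+400\mu .$$
To bound the output distance, in either order, apply Proposition 2(c): first change the candidate and then change the mode. Both candidates are faulty, so this gives at most $241\mu+200\max(|x|,|x'|)$. Hence the transducer is 800-robust. ∎

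## A Proofs from Sections 2 and 5

### Proof of Lemma 1

(a) A shortest such path repeats no pair of a vertex and a running sum. Suppose the sum exceeds $|c|+n^2$ at some position. For each level $h\in[|c|,|c|+n^2]$, take the last visit to $h$ before that position and the first visit after it. Two levels give the same pair of vertices. Deleting the two pieces between these levels shortens the path and preserves its effect, a contradiction. Negative sums are symmetric.

(b) A negative accepting path exists iff there is a simple one, or a negative simple cycle through a useful vertex. Both can be guessed.

(c) Suppose the tracks are always equal, and fix a simple path from $q$ to a final vertex. Every path from an initial vertex to $q$ has the opposite length difference. This proves the claim about lags.

To detect unequal tracks, guess an accepting path and maintain the length difference while its absolute value is below $n$. Report inequality if it reaches $n$, or if it is nonzero at the end. Also report inequality if a guessed letter on the longer track differs from the letter later written at the same position on the other track. This needs one stored letter and one more counter. ∎

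### Proof of Proposition 2

For signals of equal shape, $u(t)\ne v(t)$ implies $|i_u(t)-i_v(t)|\ge1$. This gives the inequality in (a), and continuity follows from the triangle inequality.

For (b), the choices $w=v$ and $w=u$ give the upper bounds. The lower bound follows from
$$d'_{TM}(u,v)\le d'_{TM}(u,w)+d'_{TM}(w,v)\le d_{TM}(u,w)+d_{AD}(w,v).$$
Part (c) follows from the triangle inequality for $d_{TM}$. ∎

## B Proofs from Section 6

### Proof of Lemma 4

(a) For an integer $k\ge0$, we have $[t]_\theta\le k$ iff $t\le k+\theta$. Hence $i_{[u]_\theta}(t)=i_u(\lfloor t\rfloor+\theta)$. If $F$ is the integrand defining $d(u,v)$, then $d([u]_\theta,[v]_\theta)=\sum_kF(k+\theta)$. Integrate over $\theta$. If $d(u,v)=\infty$, both sides are infinite because rounding preserves shapes. For WTA runs, use $\int_0^1[t]_\theta\,d\theta=t$.

(b) The map $f(t)=(1-\varepsilon)[t]_\theta+\varepsilon t$ is strictly increasing, with $f(0)=0$ and $f(t+1)=f(t)+1$. So it preserves every comparison between a difference of timestamps and an integer. ∎

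### Proof of Lemma 5

Add to $\mathcal T$ a clock that emits $\tau$ at some time in $(0,1)$ and then exactly once per time unit. Forbid other switches at the time of a tick or when a tick is overdue. A second new clock marks each switch according to whether time has passed since the previous one.

The region automaton accepts the resulting untimed marked words. A finite-state transducer turns them into profiles. It stores the latest input and output letters, and at the end of each group of simultaneous events it reports those that differ from the letters reported last. This gives $\mathcal N$, with silent transitions. We let its states remember the letters reported last.

Suppose inputs $u,v$ violate robustness. Choose a retiming $w$ of $v$ such that $K(d_{TM}(u,w)+d_{AD}(w,v))$ is smaller than the output distance. If $d_\Sigma=d_{AD}$, take $w=u$. By Lemma 4(a), this strict inequality survives rounding for a set of $\theta$ of positive measure. Only finitely many $\theta$ put an event on a tick, so we obtain a discrete violation.

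Conversely, apply Lemma 4(b) to the two runs behind a discrete violation. Their signals keep their shapes, and converge to the rounded signals as $\varepsilon\to0$. By continuity, (1) holds for these signals and the same $w$ when $\varepsilon$ is small. So $\mathcal T$ is not $K$-robust. ∎

### Proof of Lemma 6

Remove the useless states of $\mathcal N$. The integrand of $d_\Gamma$ is then a function $g(p,q)$ of the current states of two copies of $\mathcal N$. For $d_{TM}$, it is the penalty between the last output letters. In the other case, all profiles have the same number of output letters. So each state determines how many have been read, and $g$ is the absolute difference of these numbers. In both cases $g$ is at most exponential.

**The graph.** Let $\mathcal N_2$ be $\mathcal N$ with its output letters made silent. If $d_\Sigma=d_{AD}$, let $\mathcal N_1=\mathcal N_2$. If $d_\Sigma=d_S$, let $\mathcal N_1$ simulate $\mathcal N$ with all letters except $\tau$ silent. In addition, it may at any time read a letter of $\Sigma$ and store it as the current value of $w$, which is initially $\#$.

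Up to padding with $\tau$, the triples $(\pi,\pi',w)$ correspond to pairs of accepting paths of $\mathcal N_1,\mathcal N_2$ that have equally many ticks and read the same word over $\Sigma$. Cut both paths just before each tick and at the end. At each cut, record the states $p,q$ and the *backlog* $\omega$. This is the word that one path has read beyond the other, marked with the path that leads.

Let $\mathcal G$ be the infinite graph on the triples $(p,q,\omega)$.

- An edge is witnessed by two paths that update the triple accordingly. Each consists of one tick transition followed by non-tick transitions.
- Initial vertices are those reached from the initial states and the empty backlog without ticks.
- Final vertices have accepting states and empty backlog.

Give $(p,q,\omega)$ the weight $K|\omega|+f(p,q)$. Here $f$ is $K$ times the penalty between the current values of $\mathrm{in}(\pi)$ and $w$, minus $g$. The weight of an accepting path is then the left side of (1). Let $n$ bound the numbers of states and let $G\ge1$ bound $|f|$. Both are at most exponential.

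**Short connections.** A vertex of negative weight has $|\omega|<G/K$. Suppose such a vertex is useful. Then it is reached by two paths with equally many ticks that read $y\omega$ and $y$ for some $y$.

Such pairs are the paths of total effect zero in a graph of size polynomial in $n$ and $G/K$. This graph runs both automata, synchronized on $\Sigma$, and then lets the leader read $\omega$. Ticks of the two automata have effects $+1$ and $-1$. By Lemma 1(a), the pair can be chosen of length polynomial in $n$ and $G/K$.

The same argument gives a short continuation to a final vertex. In that case the follower first reads $\omega$, and two extra bits ensure that both paths start with a tick.

Hence there is an exponential bound $\Theta\ge G$ on all backlogs along these connections, and on the total weight of any one incoming and any one outgoing connection.

**Bounding the backlog.** Take a negative accepting path in $\mathcal G$. If all its segments have weight at least $-\Theta$, then every vertex on it has weight below $2\Theta$.

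Otherwise, take a shortest segment of weight below $-\Theta$. Its end vertices have negative weight. Its proper subsegments have weight at least $-\Theta$, so each of its vertices has weight below $\Theta$. Attaching short connections to its two ends gives a negative accepting path.

In both cases we have a negative accepting path whose backlogs have length at most $L=\max(\Theta,(2\Theta+G)/K)$. The corresponding subgraph has doubly exponential size. Its edges and initial vertices can be tested by reachability in a product of size polynomial in $n$ and $L$. After clearing denominators, Lemma 1(b) gives exponential space. ∎

### Proof of Lemma 7

Add zero-weight loops with effects $\pm1$ at the final vertex, so that every run can be extended to end with counter 0. They can be deleted from the run we construct.

A *configuration* is a vertex with a counter value. A *witness* is a negative-weight path of configurations that is either a run ending with counter 0, or a cycle through a reachable configuration. Let $\rho$ be a shortest witness. It contains no proper subcycle: a negative subcycle would be a shorter witness, and any other could be deleted.

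If $\rho$ is a cycle, start it where $|c|$ is least. Let $c_0$ be the starting value, and let $|c_0|+H$ be the maximum of $|c|$. By symmetry, assume that the maximum is attained at a nonnegative value. Then $c_0\ge0$, and $|\rho|\le N(2H+2)$.

**Case 1: $H\le100N^4$.** If $\rho$ is a run, we are done. So let it be a cycle through $(q,c_0)$.

Suppose $c_0>2N$. Delete simple cycles of the underlying graph, one at a time, from a path reaching $(q,c_0)$. Each deletion changes the final counter by at most $N$, and the last value obtained is below $N$. So some $(q,c_1)$ with $N<c_1\le2N$ is reachable. Translating $\rho$ down to $c_1$ keeps it above $N$ and does not increase its weight.

We may thus assume $c_0\le2N$. Reach $(q,c_0)$ by a path of polynomial length, using Lemma 1(a), and leave $q$ by a simple path to the final vertex. Both paths have polynomially bounded weight. Each iteration of $\rho$ contributes at most $-1$, so polynomially many iterations give a negative run.

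**Case 2: $H>100N^4$.** Call an edge *costly* if $a_e^+>0$. We have $|\rho|\le4NH$, so the terms $b_e(c)$ sum to at least $-4N^2H$. Since $\rho$ is negative, it takes costly edges fewer than $8N^2$ times at counter values above $H/2$.

Fix a peak position, where $c=c_0+H$. For each integer level $h\in(c_0+H/2,\,c_0+H]$, mark the last visit to $h$ up to the peak and the first visit from the peak on. Between these two visits the counter is at least $h$, and $h>N$.

From these levels form $g\ge H/(5N^2)>20N^2$ disjoint groups of $N^2+1$ consecutive levels. Each group determines two pieces of $\rho$, one on each side of the peak, between the marks of its lowest and highest levels. Pieces of different groups share no step. At least $g/2$ groups have no costly edge in their pieces. For one of these groups, the pieces have total length at most $2|\rho|/g\le40N^3$.

Two levels $h<h'$ of this group have the same pair of marked vertices. Put $\Delta=h'-h$. Then
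$$\rho=\rho_1\,\gamma_1\,\mu\,\gamma_2\,\rho_2,$$
where $\gamma_1,\gamma_2$ are closed walks of the underlying graph with effects $\Delta$ and $-\Delta$. They have no costly edges and stay at or above $h$. The middle part $\mu$ stays at or above $h'$.

Let $b_e^+$ be the value of $b_e$ on $c>N$, and extend $a^+$ and $b^+$ additively to paths. Deleting $\gamma_1$ and $\gamma_2$ lowers the weight by exactly
$$s=b^+(\gamma_1)+b^+(\gamma_2)+\Delta\,a^+(\mu).$$
By minimality of $\rho$, we have $s\le-1$.

Delete cycles from $\mu$ to get a simple path $\mu'$. Since slopes are nonnegative, $a^+(\mu')\le a^+(\mu)$. Let $\rho_1'$ be a simple path from the initial vertex to the base of $\gamma_1$. Let $\rho_2'$ be a simple path from the base of $\gamma_2$ to the final vertex. For $k\ge4N$, consider the run
$$\rho_1'\,\gamma_1^k\,\mu'\,\gamma_2^k\,\rho_2'.$$

The paths $\rho'_1,\rho'_2$, the first $2N$ copies of $\gamma_1$ and the last $3N$ copies of $\gamma_2$ have total weight $N^{O(1)}$, independently of $k$. All other copies run above $N$, so each has weight $b^+(\gamma_i)$. The path $\mu'$ runs within $2N$ of the value $k\Delta$, so its weight is at most $k\Delta\,a^+(\mu)+N^{O(1)}$.

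The total weight is thus at most $ks+N^{O(1)}$. This is negative for some $k=N^{O(1)}$. ∎

### Proof of Lemma 8

Let $\mathcal M$ be the product of two copies of $\mathcal N$ that synchronizes input letters and interleaves all other transitions. Give it a single initial state and a single final state without outgoing edges, and remove useless states. Its accepting paths describe the pairs of profiles with equal input shapes. Let $n$ be its number of states.

By Lemma 1(c), test whether the two output shapes are always equal. If not, there is a discrete violation with infinite output distance. If so, every state has a lag of absolute value less than $n$.

**Weights.** Let the counter $c$ be the number of ticks of copy 1 minus that of copy 2. An input letter contributes $|c|$ to the input distance.

Let $t_j,t'_j$ be the timestamps of the $j$-th output letter in the two copies. Call this letter *pending* between its first and second emission, and let $c$ be the counter at its first emission.

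- If copy 1 emits it first, then $t_j-t'_j$ is $c$ minus the number of ticks of copy 2 while it is pending.
- If copy 2 emits it first, then $t_j-t'_j$ is $c$ plus the number of ticks of copy 1 while it is pending.

Guess a sign $\sigma_j\in\{\pm1\}$ at each first emission, and keep the signs of the pending letters in a queue. The reachable part is a counter graph $\mathcal M'$ with $2^{O(n)}$ vertices. Give it the following weights, and weight 0 elsewhere.

| edge | weight |
|---|---|
| input letter | $K\lvert c\rvert$ |
| first emission, with sign $\sigma$ | $-\sigma c$ |
| tick of copy 2 while copy 1 leads in outputs | the sum of the pending signs |
| tick of copy 1 while copy 2 leads in outputs | minus that sum |

The weight of a run is $K$ times the input distance, minus $\sum_j\sigma_j(t_j-t_j')$. The maximum of the last sum over all signs is the output distance. So a discrete violation exists iff $\mathcal M'$ has a negative run.

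**Cycles with too many outputs.** For an edge $e$ of $\mathcal M$, let $\alpha_e$ be $K$ for an input letter, $-1$ for a first emission, and 0 otherwise. The lag determines which emissions are first. If each $\sigma_j$ is chosen to agree with the sign of $c$, a run $\rho$ has weight $\sum_e\alpha_e|c|$, up to an error of at most $n|\rho|$.

Call a state *free* if it is reachable from a cycle of nonzero effect. Successors of free states are free. A path to a non-free state contains only cycles of effect zero, so runs visit such a state only with $|c|<n$.

Suppose a cycle $\gamma$ through free states has $\alpha(\gamma)<0$.

- If $\gamma$ has effect $\Delta\ne0$, iterate it $k$ times within an otherwise fixed run. The weight is $\alpha(\gamma)|\Delta|k^2/2+O(k)$.
- Otherwise, first iterate $k$ times a cycle of effect $\Delta\neq0$ from which $\gamma$ is reachable, and then iterate $\gamma$ exactly $k^2$ times. The weight is $\alpha(\gamma)|\Delta|k^3+O(k^2)$.

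In both cases there is a negative run. The existence of such a cycle can be tested in time polynomial in the size of $\mathcal M$. Assume from now on that there is none.

**Reweighting.** For a free state $q$, let $\varphi(q)$ be the least $\alpha$-weight of a path from $q$ to the final state. Put $\varphi(q)=0$ for other states. Then $|\varphi|\le n\max(K,1)$, and $\varphi$ vanishes at the final state.

For an edge $e$ of $\mathcal M'$ that lies over an edge from $p$ to $q$, put
$$\mathrm{wt}'_e(c)=\mathrm{wt}_e(c)+\varphi(q)\,|c+\delta_e|-\varphi(p)\,|c| .$$
The added terms telescope to zero along every run. Moreover, $\mathrm{wt}'_e(c)$ is the sum of

- $(\alpha_e+\varphi(q)-\varphi(p))\,|c|$;
- $|c|-\sigma c$, if $e$ is a first emission with sign $\sigma$;
- a term of absolute value at most $n+|\varphi(q)|$ that is constant on $c>0$ and on $c<0$.

If $p$ is free, the coefficient in the first term is nonnegative by the definition of $\varphi$. The second term is $0$ or $2|c|$ on each half-line. If $p$ is not free, redefine $\mathrm{wt}'_e(c)=0$ for $|c|\ge n$, which affects no run.

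After multiplication by the denominator of $K$, the graph is $N$-monotone, with $\log N$ at most exponential in the instance size. By Lemma 7, it suffices to guess a run of length $N^{O(1)}$. Its current vertex, counter, length and weight fit in exponential space. Savitch's theorem removes the nondeterminism. ∎

### Proof of Lemma 9

The function $D(u,v)=d_\Gamma(\mathcal T(u),\mathcal T(v))$ satisfies the triangle inequality. It is defined on all terminated words, and in particular on all proper signals.

**Accumulated delay.** Since $d_{AD}\le d^1_{AD}$, robustness for $d_{AD}$ implies robustness for $d^1_{AD}$.

Conversely, take inputs whose signals have the same shape, and interpolate their timestamps linearly. The gaps between consecutive timestamps stay above some $\eta>0$. Divide the interpolation into finitely many steps that move each timestamp by less than $\eta$. In each step the indices differ by at most 1, so $d^1_{AD}=d_{AD}$. The distances of the steps add up to the distance of the two inputs. The triangle inequality for $D$ gives the claim.

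**Skorokhod distance.** Since $d'_{TM}\le d_S$, robustness for $d'_{TM}$ implies robustness for $d_S$.

Conversely, robustness for $d_S$ gives $D\le K\min(d_{TM},d_{AD})$. Transform $u$ into $v$ one interval at a time, using finitely many intervals $[s,s')$ on which they have constant values $a\ne b$.

If $\mathrm{diff}(a,b)\le1$, overwrite the interval in one step. Otherwise use three steps:

1. Write $b$ on $[s+\varepsilon,s+2\varepsilon)$.
2. Move the end of this segment to $s'-\varepsilon$.
3. Write $b$ on the two remaining pieces.

The first and third steps have $d_{TM}=O(\varepsilon)$, and the second has $d_{AD}\le s'-s$. Summing and letting $\varepsilon\to0$ gives $D(u,v)\le K\,d'_{TM}(u,v)$. ∎

### Proof of Theorem 3

**Upper bound in (i).** Run two copies of $\mathcal T$ on disjoint clocks. With one more clock, enforce that at each instant all switches of copy 1 precede those of copy 2. Every pair of runs can be scheduled in this way. The input events then spell $u\oplus v$, and the output events spell $\mathcal T(u)\oplus\mathcal T(v)$.

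Feed the input events to the WTA for $d_\Sigma$, with weights multiplied by $K$. If $d_\Gamma$ is given by a WTA, feed it the output events, with weights negated. Each WTA guesses its last event and then stops accumulating weight.

Apply the tick construction of Lemma 5 to this product. Give each switch its weight, and each tick the weight of the current location. The weight of a path is then the value of a corresponding run at its rounded timestamps.

If $d_\Gamma$ is finite and given by a functional WTA, robustness fails iff the product has a negative accepting run. By Lemma 4, this holds iff the finite graph has a negative accepting path.

If $d_\Gamma=d_{AD}$, report the two output shapes on two tracks and apply Lemma 1(c). If the tracks can differ, some inputs at finite distance have outputs at infinite distance, and robustness fails. Otherwise, carry the lag in the state and subtract its absolute value at every tick. This subtracts the distance between the rounded outputs. By Lemma 4 again, robustness fails iff there is a negative accepting path.

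The graph and its weights are at most exponential, so Lemma 1(b) gives polynomial space.

**Upper bounds in (ii) and (iii).** By Lemma 5, we search for a discrete violation. Lemma 6 covers $d_\Gamma=d_{TM}$, and Lemma 8 covers $d_\Sigma=d_\Gamma=d_{AD}$.

For $d_\Sigma=d_S$ and $d_\Gamma=d_{AD}$, all inputs are at finite distance. So robustness requires all outputs to have the same shape. Test this by Lemma 1(c) on two independent copies of $\mathcal N$, and then apply Lemma 6.

**Upper bound in (iv).** By Lemma 9 and part (i), it suffices that $d'_{TM}$ and $d^1_{AD}$ are timed-automatic. The former is a timed Manhattan distance.

A WTA for the latter guesses which event is the last at its instant, and checks the guess with a clock. At that event it determines the changes of the two signals and matches them against a backlog of at most one letter. It blocks on a mismatch or an overflow, and accepts with an empty backlog. The weight of a location is the length of the backlog.

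**PSPACE-hardness.** We reduce from emptiness of a timed automaton $\mathcal A$, which is PSPACE-complete [3]. We may assume that its initial location is not accepting.

The input letters of $\mathcal T$ are $\#$ and the switches of $\mathcal A$. The transducer ignores $\#$ and takes each named switch, moving to a sink if the switch is not enabled. When it first reaches an accepting location of $\mathcal A$, it outputs a pulse of length 1. It is input-enabled.

If $\mathcal A$ accepts nothing, all outputs are empty and $\mathcal T$ is robust. Otherwise, take an accepting run and follow each of its switches immediately by $\#$. This input has the same signal as the empty word, but their outputs are at positive distance. This proves PSPACE-hardness for all six combinations, already for input-enabled transducers.

**EXPSPACE-hardness in (ii).** The following problem is EXPSPACE-complete ([17]; [15, Theorem 5]). We are given Wang tiles, a seed tile, and $k\ge1$ in unary. We ask whether some rectangle of width $m=2^k$ has a tiling with matching adjacent colours, a white border, and the seed in the top left corner.

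Encode colours by bit strings of an even length $r\ge2$. Consider the words $x_0\dots x_{N-1}$ that list one or more complete rows from top to bottom, start with the seed, and satisfy the horizontal and side constraints. Annotate each tile with the parity of its position. Each such word gives two inputs.

- In the *early* input, $x_i$ arrives at time $i$, and $\#$ at time $N$.
- In the *late* input, $x_i$ arrives at time $i+m$, and $\#$ at time $N+m^2-m/r$.

These two inputs are at distance $m(N+m-1/r)$. Inputs from different words are at infinite distance.

During each interval $[t,t+1)$, for integers $0\le t<N+m$, the transducer displays a colour.

- On the early input, it displays the top colour of $x_t$, or white if $t\ge N$.
- On the late input, it displays the bottom colour of $x_{t-m}$, or white if $t<m$.

The word is a tiling iff the two displays always agree.

To display a colour, split the interval into $r$ equal slots and emit one event per slot. The emitted letters alternate between a fixed letter $b$ and $\#$. On the early input, the event is at the middle of its slot if the corresponding bit is 1, and at the start otherwise. On the late input, the roles of 0 and 1 are exchanged. The transducer is timed-functional. It has polynomial size, because clocks measure the rows and the waiting times.

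A slot contributes $1/(2r)$ to the output distance if the two bits agree, and 0 otherwise. This holds both for $d_{AD}$ and for $d_{TM}$ with the $0/1$ penalty. So the output distance is $(N+m)/2$ for a tiling, and at most $(N+m)/2-1/(2r)$ for any other word.

With $K=1/(2m)$, the permitted output distance is exactly $(N+m)/2-1/(2r)$. Thus the transducer is $K$-robust iff no tiling exists. ∎
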